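# Mismatched Estimation of Rank-One Symmetric Matrices with Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix $ss^T$ is observed in Gaussian noise, and a statistician computes a posterior mean from a wrong prior and a wrong signal-to-noise ratio (SNR). We analyze this estimator for every log-concave prior on the ball of radius $\sqrt n$ in $\mathbb R^n$ and every signal in that ball. No independence or symmetry is assumed. Up to $O(n^{-1/8})$, the free energy is given by a Parisi formula in which the prior interacts only with linear fields. The optimizers give the mean squared error (MSE) up to $O(n^{-1/16})$, on average over compact sets of SNRs. They are replica symmetric whenever their mean squared overlap exceeds an explicit threshold, which equals the excess error of a Gaussian prior in its glassy phase. The formula can fail without log-concavity. We derive it from a theorem valid for every finite measure on the ball: Guerra's bound is sharp to any given accuracy, for large $n$, once the ball is split into a number of pieces that does not depend on $n$.

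## I. Introduction

Sparse PCA, synchronization and community detection share a common model, in which a vector $s\in\mathbb R^n$ has to be recovered from a noisy copy of $ss^T$. When the statistician knows the law of $s$ and the SNR, the optimal error is known for i.i.d. entries [2] and for some generative priors [3]. The proofs use consequences of Bayes' rule that are lost when the assumed model is wrong.

Pourkamali and Macris [1] studied the mismatched problem for Gaussian priors. They computed the free energy with spherical integrals and deduced the MSE under a convergence assumption. They identified the rotation invariance of the statistician's prior as the main limit of their method, and the same invariance is used for structured noise in [4]. Other works replace it by independence of the coordinates. Parisi-type formulas are known for the Rademacher prior [5] and for bounded i.i.d. priors [6], [7], and the free energy of non-convex spin glasses with i.i.d. vector spins was recently identified [8]. For general reference measures, the methods of [9], [11] give one-sided bounds.

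Many priors used in practice have neither structure. Examples are total-variation and overlapping-group penalties, and uniform laws on sets of monotone vectors or on other convex bodies. These priors are chosen for convenience, so they are rarely the law of the signal. They are all log-concave. The posterior in general is not, because the likelihood is quartic, and so the theory of log-concave Gibbs measures [10] does not apply.

We prove three results for priors and signals in the ball of radius $\sqrt n$.

- Theorem 1 gives the free energy for every log-concave prior, and the MSE on average over the SNRs. The error bounds are uniform in the prior and the signal.
- Theorem 2 shows that, for these priors, the optimizer of the formula can break replica symmetry only at small overlaps. The threshold is a quantity that already appears in the Gaussian formula of [1]. Above it, two scalars describe the estimator.
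- Theorem 3, on which Theorem 1 rests, gives the free energy for an arbitrary prior.

We use Guerra's interpolation [11], whose sharpness for Ising spins is Talagrand's theorem [12]. We also use the convexity argument of Auffinger and Chen [13], [14], and Mourrat's method of examining the free energy at contact points [9]. A key fact is that the disorder is strongly log-concave given a Gibbs sample, so that the Brascamp–Lieb inequality applies. This idea appears, for Ising spins, in Boursier and Mourrat [16], who build on Aronow and Lopatto [15].

For a general prior, that inequality only shows that the energy is close to some function of the sample. We make this function nearly constant by minimizing over reweightings of the prior. This plays the role that fixing the empirical measure of the spins plays in [8], and it yields Theorem 3 through a covering argument. A smoothness estimate for log-concave priors then removes the covering.

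Section II describes the model, Section III states the results, and Section IV contains the proofs.

## II. Problem Setting

Let $\mathbb B=\{x\in\mathbb R^n:\|x\|^2\le n\}$. Fix $s\in\mathbb B$ and put $\rho=\|s\|^2/n$. A random signal is handled by conditioning on it. The observation is
$$Y=\sqrt{\lambda/n}\,ss^T+Z,$$
where $Z$ is symmetric, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it.

The statistician uses an SNR $\lambda'$ and a probability measure $P$ on $\mathbb B$. The posterior, with average $\langle\cdot\rangle$, is proportional to
$$\exp\Big(\frac12\sqrt{\frac{\lambda'}n}\,x^TYx-\frac{\lambda'}{4n}\|x\|^4\Big)P(dx).\tag{1}$$
If $\mathcal Z$ is the total mass of (1), the mismatched free energy is $f_n=-n^{-1}\mathbb E\ln\mathcal Z$. The error is
$$\mathrm{MSE}_n=n^{-2}\,\mathbb E\|ss^T-\langle xx^T\rangle\|_F^2=\rho^2-2\mathsf M_n+\mathsf Q_n,$$
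where
$$\mathsf M_n=n^{-2}\,\mathbb E\langle(s\cdot x)^2\rangle,\qquad \mathsf Q_n=n^{-2}\,\mathbb E\|\langle xx^T\rangle\|_F^2 .$$

For $\kappa\ge0$, a measure is *$\kappa$-log-concave* if it has a density $e^{-V}$ on an affine subspace, with $V-\kappa\|x\|^2/2$ convex and possibly infinite. *Log-concave* means $\kappa=0$. The letter $C$ denotes absolute constants.

**Remark 1.** Let $P$ be a probability measure on all of $\mathbb R^n$ with $P(\mathbb B)\ge e^{-n}$, and put $\Lambda=\|Y\|_{\rm op}/\sqrt n$. The exponent in (1) is at most $n\Lambda^2/2-\lambda'\|x\|^4/(8n)$, while $\ln\mathcal Z\ge-n(1+\sqrt{\lambda'}\Lambda/2+\lambda'/4)$. Also, $\Lambda$ has Gaussian tails of variance $O(1/n)$ beyond $\sqrt\lambda+2$. Hence restricting $P$ to $R\,\mathbb B$, for a large constant $R(\lambda,\lambda')$, changes $f_n$ and $\mathrm{MSE}_n$ by exponentially small amounts. The restriction preserves log-concavity, and a rescaling brings us back to $\mathbb B$.

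## III. Main Results

Let $\mu$ be a finite measure on $\mathbb B$ and let $t>0$. Let $\zeta$ be a step function equal to $\zeta_j\in[0,1]$ on $[q_{j-1},q_j)$, where $0=q_0<\dots<q_r=1$. With $g\sim\mathcal N(0,I_n)$, define
$$X_r(y)=\ln\int e^{y\cdot x-t\|x\|^2/2}\mu(dx),\qquad X_{j-1}(y)=\frac1{\zeta_j}\ln\mathbb E\,e^{\zeta_jX_j(y+\sqrt{t(q_j-q_{j-1})}\,g)}.\tag{2}$$
When $\zeta_j=0$, the second expression is read as a plain expectation. The Parisi functional of $\mu$ is
$$\mathcal P_t(\mu,\zeta)=\frac{X_0(0)}n+\frac t4Q(\zeta),\qquad Q(\zeta)=2\int_0^1q\,(1-\zeta(q))\,dq .$$
It equals $-\infty$ when $\mu=0$.

Let $\mathcal M$ be the set of probability measures on $[0,1]$ with at most $n$ atoms, identified with their distribution functions. For $\zeta\in\mathcal M$, the number $Q(\zeta)$ is the second moment. Put $J=\sqrt{\lambda\lambda'}$ and $P_h(dx)=e^{h\,s\cdot x}P(dx)$, and define
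$$\Phi(m,\zeta)=\mathcal P_{\lambda'}(P_{Jm},\zeta)-\frac{Jm^2}2 .$$
We call $(m,\zeta)$ an *optimal pair* if $m$ maximizes $\min_{\zeta'\in\mathcal M}\Phi(m,\zeta')$ over $[-1,1]$ and $\zeta$ attains this minimum. Optimal pairs exist by compactness.

**Theorem 1.** *Let $P$ be log-concave on $\mathbb B$, and let $s\in\mathbb B$.*

*(a) For all $\lambda,\lambda'>0$,*
$$\Big|f_n+\max_{|m|\le1}\min_{\zeta\in\mathcal M}\Phi(m,\zeta)\Big|\le C(1+\lambda+\lambda')\,n^{-1/8}.$$

*(b) For every compact $K\subset(0,\infty)^2$ there is a function $\mathcal E_n\ge0$ with $\int_K\mathcal E_n\,d\lambda\,d\lambda'\le C_Kn^{-1/16}$ such that every optimal pair at $(\lambda,\lambda')\in K$ satisfies $2|\mathsf M_n-m^2|+|\mathsf Q_n-Q(\zeta)|\le\mathcal E_n$. In particular,*
$$\big|\mathrm{MSE}_n-\big(\rho^2-2m^2+Q(\zeta)\big)\big|\le\mathcal E_n(\lambda,\lambda').$$
*The constant $C_K$ depends only on $K$.*

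**Remark 2.** Suppose that, along a sequence of priors and signals, $f_n$ converges near $(\lambda,\lambda')$ to a function differentiable at that point. Then the differences bounded in (b) tend to zero at that point, with no averaging. This follows from (18) below.

### A. Replica Symmetry

For a Dirac mass $\zeta=\delta_q$, the potential $\Phi$ becomes
$$\Phi_{\rm RS}(m,q)=\frac1n\mathbb E\ln\int e^{(Jms+\sqrt{\lambda'q}\,g)\cdot x-\lambda'q\|x\|^2/2}P(dx)+\frac{\lambda'q^2}4-\frac{Jm^2}2 .$$
The integral describes the denoising of a vector with the prior $P$. Optimal pairs $(m,q)\in[-1,1]\times[0,1]$ of $\Phi_{\rm RS}$ are defined as above.

**Theorem 2.** *Let $P$ be $\kappa$-log-concave on $\mathbb B$ with $\kappa\ge0$, let $s\in\mathbb B$, and put*
$$q_c=\max\Big\{0,\ \frac1{\sqrt{\lambda'}}-\frac\kappa{\lambda'}\Big\}.$$

*(a) If $(m,\zeta)$ is optimal for $\Phi$, then $\zeta$ is a Dirac mass or $Q(\zeta)\le q_c^2$.*

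*(b) If $(m,q)$ is optimal for $\Phi_{\rm RS}$ and $q\ge q_c$, then $(m,\delta_q)$ is optimal for $\Phi$. Theorem 1 then holds with the values $\Phi_{\rm RS}(m,q)$ and $\rho^2-2m^2+q^2$.*

If $\lambda'\le\kappa^2$, every optimal $\zeta$ is thus a Dirac mass. In general, the triangle inequality gives $\sqrt{\mathrm{MSE}_n}\ge\rho-\sqrt{\mathsf Q_n}$. So every optimal $\zeta$ is a Dirac mass as soon as
$$\sqrt{\mathrm{MSE}_n}<\rho-q_c-\sqrt{\mathcal E_n}.$$
In this sense, a log-concave prior that estimates well is always replica symmetric.

As a consistency check, insert the untruncated prior $\mathcal N(0,\sigma'^2I)$ in $\Phi_{\rm RS}$, with $\kappa=\sigma'^{-2}$ and $\rho=\sigma^2$. The stationary point $m=0$, $q=q_c$ gives the error $\sigma^4+q_c^2$. The stationary points with $m\ne0$ satisfy
$$q=\frac{J\sigma^2-\kappa}{\lambda'},\qquad m^2=q\sigma^2\Big(1-\frac1{\lambda\sigma^4}\Big).$$
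These values reproduce the branches of the MSE formula in [1]. On the second branch, the condition $q\ge q_c$ is equivalent to $\lambda\sigma^4\ge1$ and $J\sigma^2\sigma'^2\ge1$, which is exactly the recovery region found there.

### B. Arbitrary Priors

For a finite measure $\mu\neq0$ on $\mathbb B$, let
$$H_t(x)=\frac12\sqrt{\frac tn}\,x^TZx-\frac t{4n}\|x\|^4,\qquad F(t,\mu)=\frac1n\mathbb E\ln\int e^{H_t}d\mu .$$
For any prior $P$ we have $-f_n=F(\lambda',e^{J(s\cdot x)^2/(2n)}P)$.

Let $\mathcal C_k$ be the set of nondecreasing functions with values in $\{1/k,\dots,1\}$ that are constant on each interval $[\frac{i-1}k,\frac ik)$. It has at most $4^k$ elements.

**Theorem 3.** *For every finite measure $\mu\ne0$ on $\mathbb B$, every $t>0$ and every integer $2\le k\le n^{1/8}$,*
$$\Big|F(t,\mu)-\inf_{(A_\zeta)}\max_{\zeta\in\mathcal C_k}\mathcal P_t(\mu|_{A_\zeta},\zeta)\Big|\le\frac{C(1+t)}k .$$
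*The infimum runs over Borel partitions $(A_\zeta)_{\zeta\in\mathcal C_k}$ of $\mathbb B$, with empty pieces allowed. The restrictions are not normalized.*

**Remark 3.** The partition cannot be dropped, and Theorem 1 can fail without log-concavity. Take $s=0$, $t=1/4$ and $\mu=\mu_1+\mu_2$. Here $\mu_1$ is a unit mass at a point of $\{\pm1\}^n$, and $\mu_2$ is $e^{-nt/4}$ times the uniform law on $\{\pm1\}^n$. Both have $F(t,\mu_i)\le-t/4$, so $F(t,\mu)\le-t/4+o(1)$ by Gaussian concentration. A direct computation, using Jensen's inequality and $\ln\cosh z\ge z^2/2-z^4/12$ for $\mu_2$, gives
$$\mathcal P_t(\mu_1,\zeta)=-\frac t4+\frac t2\int(1-q)\zeta,\qquad \mathcal P_t(\mu_2,\zeta)\ge-\frac t4-\frac{t^2}4+\frac t2\int q(1-\zeta).$$
Averaging the two shows that $\mathcal P_t(\mu,\zeta)\ge-t/4+t/16-t^2/8=-t/4+1/128$ for every $\zeta$.

## IV. Analysis

We write $t=\lambda'$ and drop the index of $\mathcal P_t$. We use the Brascamp–Lieb inequality [17] in the following form. Under a $\beta$-log-concave probability measure with $\beta>0$, every smooth Lipschitz function $\varphi$ satisfies
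$$\operatorname{Var}\varphi\le\beta^{-1}\,\mathbb E\|\nabla\varphi\|^2.\tag{BL}$$
Since $x$ is bounded, all differentiations and integrations by parts below are justified by Gaussian tails.

### A. Free Energy and MSE

The process $H_t$ has covariance $t(x\cdot x')^2/(2n)$, and $\mathbb Ee^{H_t(x)}=1$. Jensen's inequality gives
$$n^{-1}\ln\mu(\mathbb B)-t/4\le F(t,\mu)\le n^{-1}\ln\mu(\mathbb B).\tag{3}$$
We regard $\bar F(t,J)=-f_n$ as a function of the independent variables $t$ and $J$. The first two identities below restate the relation between free energy and MSE from [1].

**Lemma 1.** *We have $\partial_t\bar F=-\mathsf Q_n/4$, $\partial_J\bar F=\mathsf M_n/2$ and $\partial_J^2\bar F\ge0$. For every $\mu$, $\partial_t^2F(t,\mu)\ge-1/(8t)$.*

*Proof.* The statements about $J$ follow by differentiation. Let $\eta(x)=x^TZx/(2\sqrt n)$. With $x'$ a second replica, Gaussian integration by parts gives
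$$\mathbb E\langle\eta\rangle=\frac{\sqrt t}{2n}\,\mathbb E\big\langle\|x\|^4-(x\cdot x')^2\big\rangle\le\frac{n\sqrt t}2 .$$
This yields $\partial_t\bar F$. Finally, $n\partial_t^2F$ is an expected variance plus $-\frac14t^{-3/2}\mathbb E\langle\eta\rangle$. $\square$

### B. The Parisi Functional

For $q\in[q_{j-1},q_j]$, let $U(q,y)$ be the second expression in (2) with $q_{j-1}$ replaced by $q$. It is convex in $y$, satisfies $\|\nabla U\|^2\le n$, and solves
$$\partial_qU+\frac t2\big(\Delta U+\zeta\|\nabla U\|^2\big)=0 .$$
With $W$ a Brownian motion, let
$$dy_q=t\zeta(q)v_q\,dq+\sqrt t\,dW_q,\qquad v_q=\nabla U(q,y_q),\qquad y_0=0.$$
Itô's formula gives $dv_q=\sqrt t\,\nabla^2U\,dW_q$. So $v$ is a martingale, and
$$\Gamma_\zeta(q):=\frac1n\mathbb E\|v_q\|^2\in[0,1],\qquad \Gamma_\zeta'(q)=\frac tn\,\mathbb E\|\nabla^2U(q,y_q)\|_F^2.\tag{4}$$

**Lemma 2.** *(a) For step functions $\zeta,\tilde\zeta$ with values in $[0,1]$,*
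$$\mathcal P(\mu,\tilde\zeta)\ge\mathcal P(\mu,\zeta)+\frac t2\int_0^1(\tilde\zeta-\zeta)(q)\,\big(\Gamma_\zeta(q)-q\big)\,dq.\tag{5}$$
*Hence $\mathcal P(\mu,\cdot)$ is convex and $(t/2)$-Lipschitz in $L^1$.*

*(b) The functional is increasing in $\mu$. It satisfies $\mathcal P(\mu,1)=n^{-1}\ln\mu(\mathbb B)$ and $\mathcal P(c\mu,\zeta)=\mathcal P(\mu,\zeta)+n^{-1}\ln c$. If $\zeta\ge1/k$, then*
$$\mathcal P\Big(\sum_{i\le N}\mu_i,\zeta\Big)\le\max_i\mathcal P(\mu_i,\zeta)+\frac{k\ln N}n.\tag{6}$$

*Proof.* (a) This is the argument of [13], [14]. Let $\tilde y_q=y_q+t\int_0^q(\tilde\zeta-\zeta)v$, and let $\tilde U$ correspond to $\tilde\zeta$. The drift of $\tilde U(q,\tilde y_q)$ is
$$t\tilde\zeta\big(\nabla\tilde U\cdot v-\|\nabla\tilde U\|^2/2\big)\le t\tilde\zeta\|v\|^2/2 .$$
Therefore $\tilde U(0,0)\ge\mathbb E\,U(1,\tilde y_1)-\frac{nt}2\int\tilde\zeta\,\Gamma_\zeta$, with equality when $\tilde\zeta=\zeta$. Convexity of $U(1,\cdot)$ and the martingale property give
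$$\mathbb E\,U(1,\tilde y_1)\ge\mathbb E\,U(1,y_1)+nt\int(\tilde\zeta-\zeta)\Gamma_\zeta .$$
Combining these and adding the terms $tQ/4$ proves (5).

(b) Only (6) needs an argument. The map $\mu\mapsto e^{X_r/k}$ is subadditive. Moreover, $e^{X_{j-1}/k}$ is an $L^{k\zeta_j}$ norm of $e^{X_j/k}$, and $k\zeta_j\ge1$. By Minkowski's inequality, $e^{X_0/k}$ is subadditive too. $\square$

### C. Interpolation

Fix $k\ge2$. In this subsection and the next, the indices $j,l$ run over $1,\dots,k-1$ unless stated otherwise. Take $\tau\ge0$ and $a_j\ge0$, and put $c_j=a_1+\dots+a_j$. With independent standard Gaussian vectors $g_j$, let
$$H(x)=H_\tau(x)+\sum_j\big(\sqrt{a_j}\,g_j\cdot x-a_j\|x\|^2/2\big).$$
Let $\mathcal F_j=\sigma(Z,g_1,\dots,g_j)$, and let $\mathcal F_0$ be trivial. Define
$$L_{k-1}=\ln\int e^Hd\mu,\qquad L_{j-1}=\frac kj\ln\mathbb E\big[e^{jL_j/k}\mid\mathcal F_{j-1}\big],\qquad G(\tau,a,\mu)=\frac{L_0}n .$$
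By Hölder's inequality, each $L_j$ is convex in the Gaussian variables. The bound (6) holds for $G$, with the same proof.

When $a=0$, Jensen's inequality and Gaussian concentration give
$$F(t,\mu)\le G(t,0,\mu)\le F(t,\mu)+\frac t{4k}.\tag{7}$$
When $\tau=0$ and $c_{k-1}\le t$,
$$G(0,a,\mu)+\frac{\|c\|^2}{4kt}=\mathcal P(\mu,\zeta),\qquad \zeta(q)=\frac{1+\#\{j:c_j\le tq\}}k,\tag{8}$$
and $Q(\zeta)=\|c\|^2/(kt^2)$. Every element of $\mathcal C_k$ has this form.

Let $\hat{\mathbb E}$ be the expectation under the probability law of $(Z,g,x)$ whose density, relative to the Gaussian law times $\mu$, is
$$e^{H-L_{k-1}}\prod_je^{j(L_j-L_{j-1})/k}=\exp\Big(H(x)-\frac1k\sum_{j=0}^{k-1}L_j\Big).\tag{9}$$
Variances refer to this law, and a subscript $j$ denotes conditioning on $\mathcal F_j$. Put
$$\bar x_j=\hat{\mathbb E}_jx,\qquad p_j=\frac1n\hat{\mathbb E}\|\bar x_j\|^2,\qquad M_j=\frac1n\hat{\mathbb E}_j[xx^T].$$
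Then $0\le p_1\le\dots\le p_{k-1}\le1$ and $\|\bar x_j\|^2/n\le\|M_j\|_F\le1$.

Suppose that $H$ depends on a real parameter. Differentiating the recursion gives $L_{j-1}''=\hat{\mathbb E}_{j-1}L_j''+\frac jk\operatorname{Var}_{j-1}L_j'$. By induction and the law of total variance, for $0\le j\le k-1$,
$$L_j'=\hat{\mathbb E}_jH',\qquad \frac{j+1}k\operatorname{Var}_jH'\le L_j''-\hat{\mathbb E}_jH''\le\operatorname{Var}_jH'.\tag{10}$$

Let $V_l=\partial H/\partial\sqrt{a_l}=g_l\cdot x-\sqrt{a_l}\|x\|^2$. By (9), the gradient in $g_l$ of the joint log-density is $-g_l+\sqrt{a_l}\,(x-\frac1k\sum_{j\ge l}\bar x_j)$. Its inner product with $x$ has conditional mean zero given $\mathcal F_{l-1}$, so
$$\hat{\mathbb E}_{l-1}V_l=-\frac{\sqrt{a_l}}k\sum_{j\ge l}\hat{\mathbb E}_{l-1}\|\bar x_j\|^2.\tag{11}$$
Together with the same computation for $Z$, this gives
$$\frac{\partial G}{\partial a_l}=-\frac1{2k}\sum_{j\ge l}p_j,\qquad \frac{\partial G}{\partial\tau}=-\frac1{4k}\sum_j\hat{\mathbb E}\|M_j\|_F^2.\tag{12}$$
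In the coordinates $c$, the first identity reads $\partial G/\partial c_j=-p_j/(2k)$.

For $t'>0$, the derivative of $G$ along the path $\epsilon\mapsto(\epsilon t',(1-\epsilon)a)$ is at most $\frac1k\sum_j(c_jp_j/2-t'p_j^2/4)$. This proves Guerra's bound [11],
$$G(t',0,\mu)\le G(0,a,\mu)+\frac{\|c\|^2}{4kt'}.\tag{13}$$
Here $k$ is unrestricted. Using (7), (8) and approximation in $L^1$, we get for all $\zeta\in\mathcal M$
$$F(t',\mu)\le\mathcal P(\mu,\zeta)+\Big(\frac{t^2}{t'}-t\Big)\frac{Q(\zeta)}4.\tag{14}$$

### D. Proof of Theorem 3

For any partition, (7), (6), (13) and (8) give
$$F(t,\mu)\le\max_\zeta G(t,0,\mu|_{A_\zeta})+\frac{2k^2}n\le\max_\zeta\mathcal P(\mu|_{A_\zeta},\zeta)+\frac{2k^2}n .$$
For the converse, we first find one piece of non-negligible mass on which Guerra's bound does not exceed the free energy by much.

**Lemma 3.** *Let $2\le k\le n^{1/8}$ and $\mu\ne0$. There are a Borel set $A$ and $\zeta\in\mathcal C_k$ such that*
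$$\mu(A)\ge\tfrac14e^{-12(1+t)n/k^2}\mu(\mathbb B),\qquad \mathcal P(\mu|_A,\zeta)\le F(t,\mu)+\frac{13(1+t)}k .$$

*Proof.* We normalize $\mu(\mathbb B)=1$ and assume first that $\mu$ has finite support. Put $\alpha=k^{-2}$ and $\theta=t+1/k-\tau$. We minimize
$$\Xi(\tau,a,w)=G(\tau,a,w\mu)+\frac{\|c\|^2}{4k\theta}+\sum_l\frac1{k^4a_l}+\frac{9\tau}k$$
over $\tau\in[0,t]$, $a\in(0,\infty)^{k-1}$, and functions $w\ge0$ on the support of $\mu$ with $\int w^\alpha d\mu=1$. The set of weights is compact and $G$ is Lipschitz in $a$, so a minimizer exists. Testing $\tau=t$, $a_l=k^{-2}$, $w=1$ and using (7) and (12), we find
$$\min\Xi\le F(t,\mu)+10(1+t)/k.\tag{15}$$
Suppose that $\tau>0$ at a minimizer. Steps 1 to 3 derive a contradiction, with all quantities evaluated at that point.

*Step 1: first-order conditions.* Put $u_j=c_j/\theta$. Stationarity in $a_l$ reads
$$\frac1{2k}\sum_{j\ge l}(u_j-p_j)=\frac1{k^4a_l^2}.\tag{16}$$
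If $u_l\ge2$, the left side is at least $(k-l)/(2k)$, so $a_l\le k^{-2}\sqrt{2k/(k-l)}$. These bounds sum to at most $3/k\le3\theta$. Hence every $u_j\le5$. Both sides of (16) are then at most $5/2$, and $a_l\ge1/(2k^2)$.

The sums in (16) are positive and $p$ is nonnegative and nondecreasing. Summation by parts gives $\sum_jp_j(u_j-p_j)\ge0$, and therefore $\sum_jp_j^2\le\sum_ju_j^2$.

For a function $\varphi$ of $x$, consider the admissible weights
$$w_\epsilon=we^{-\epsilon\varphi}\Big(\int w^\alpha e^{-\alpha\epsilon\varphi}d\mu\Big)^{-1/\alpha}.$$
Stationarity in $\epsilon$ gives $\hat{\mathbb E}\varphi=\int\varphi\,w^\alpha d\mu$. So the law of $x$ is $w^\alpha\mu$.

*Step 2: concentration of $V_l$.* The functions $L_j$ are convex. By (9), the conditional law of the underlying standard Gaussian variables given $x$ is therefore $1$-log-concave. Then (BL) gives $\operatorname{Var}(V_l\mid x)\le\|x\|^2$.

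It remains to control $\varphi(x)=\hat{\mathbb E}[V_l\mid x]$. Replace $\sqrt{a_l}$ by $\sqrt{a_l}+\epsilon$ and, at the same time, $w$ by $w_\epsilon$. By (10), at $\epsilon=0$,
$$nG''\le-\hat{\mathbb E}\|x\|^2+\operatorname{Var}(V_l-\varphi)-\alpha\operatorname{Var}\varphi\le-\alpha\operatorname{Var}\varphi .$$
The term $-\alpha\operatorname{Var}\varphi$ comes from the normalization of $w_\epsilon$. The other terms of $\Xi$ have second derivative
$$\frac1k\sum_{j\ge l}u_j+\frac{2a_l(k-l)}{k\theta}+\frac6{k^4a_l^2}\le5+10+15 .$$
At a minimum $\Xi''\ge0$. Hence $\operatorname{Var}\varphi\le30nk^2$, and $\operatorname{Var}V_l\le31nk^2$.

*Step 3: the overlaps.* Put $T_l=kV_l/(n\sqrt{a_l})$ and $T_k=0$. The standard deviation of $T_l$ is at most $8k^3/\sqrt n\le8/k$. By (11),
$$N_l:=\frac1n\hat{\mathbb E}_{l-1}\|\bar x_l\|^2=\hat{\mathbb E}_{l-1}[T_{l+1}-T_l].$$
So $N_l$ has mean $p_l$ and standard deviation at most $16/k$.

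Let $l\ge2$. Given $\mathcal F_{l-1}$, the log-density of $g_l$ is $-\|g_l\|^2/2+\frac lkL_l$ plus a constant. Its expected Hessian is minus a Fisher information matrix, so it is negative semidefinite. By (10), $\nabla^2_{g_l}L_l\succeq\frac{l+1}ka_l\operatorname{Cov}_l(x)$. Consequently
$$\Sigma:=\hat{\mathbb E}_{l-1}\operatorname{Cov}_l(x)\preceq\frac{k^2}{l(l+1)a_l}\,I\preceq k^4I .$$
As $\operatorname{Tr}\Sigma\le n$, we get $\|\Sigma\|_F\le k^2\sqrt n\le n/k$.

Now $nM_{l-1}=\hat{\mathbb E}_{l-1}[\bar x_l\bar x_l^T]+\Sigma$, so $\|M_{l-1}\|_F\le N_l+1/k$. The $L^2$ norm of $\|M_{l-1}\|_F$ is thus at most $\min(1,p_l+17/k)$, which gives $\hat{\mathbb E}\|M_{l-1}\|_F^2\le p_l^2+34/k$. We sum over $l$ and bound $\|M_{k-1}\|_F$ by $1$ to obtain
$$\sum_j\hat{\mathbb E}\|M_j\|_F^2\le\sum_jp_j^2+35\le\sum_ju_j^2+35 .$$
By (12),
$$\partial_\tau\Xi=\frac1{4k}\sum_j\big(u_j^2-\hat{\mathbb E}\|M_j\|_F^2\big)+\frac9k\ge\frac1{4k}>0 .$$
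Decreasing $\tau$ would decrease $\Xi$. This contradiction shows that the minimizer has $\tau=0$.

*Step 4: extracting the set.* Now $\theta=t+1/k$, and $G(0,a,w\mu)+\|c\|^2/(4k\theta)$ is bounded by the right side of (15). By (12), replacing each $c_j$ by $\min(c_j,\theta)$ does not increase this expression. Next, multiply $c$ by $t/\theta$ and replace $\theta$ by $t$, which increases it by at most $1/(2k)$. Finally, apply (8) and round each $c_j/t$ to a multiple of $1/k$, at a cost of at most $t/(2k)$. We obtain $\zeta\in\mathcal C_k$ with
$$\mathcal P(w\mu,\zeta)\le F(t,\mu)+11(1+t)/k .$$

Let $A=\{w^\alpha\ge1/2\}$. Then $\mu|_A\le2^{k^2}w\mu$, so $\mathcal P(\mu|_A,\zeta)\le F(t,\mu)+12(1+t)/k$. By Lemma 2 and (3),
$$n^{-1}\ln\int w\,d\mu\le\mathcal P(w\mu,\zeta)+t/2\le6(1+t).$$
Hölder's inequality then gives
$$\tfrac12\le\int_Aw^\alpha d\mu\le e^{6\alpha(1+t)n}\mu(A)^{1-\alpha}\le e^{6\alpha(1+t)n}\mu(A)^{1/2},$$
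which is the required bound on $\mu(A)$.

For a general $\mu$, take a Borel map $\pi:\mathbb B\to\mathbb B$ with finite range and $\|\pi(x)-x\|\le\delta$. Apply the result to the image of $\mu$, and pull the set back by $\pi$. This changes the terminal function in (2) by at most $\delta(\|y\|+t\sqrt n)$, and all the $X_j$ are $\sqrt n$-Lipschitz. So the change in $\mathcal P$ tends to zero with $\delta$, uniformly in the set. The change in $F$ also tends to zero, and a small $\delta$ gives the constant $13$. $\square$

We now cover $\mathbb B$ greedily. Apply Lemma 3 to $\mu$, remove the set obtained, apply the lemma to the restriction of $\mu$ to the remainder, and continue while mass remains. Restricting a measure decreases $F$. So each removed set has a label $\zeta\in\mathcal C_k$ at which its functional is at most $F(t,\mu)+13(1+t)/k$.

After at most $N=\lceil4(1+t)n\,e^{12(1+t)n/k^2}\rceil$ steps, the remainder has mass at most $e^{-tn}\mu(\mathbb B)$. We give it the label $\zeta=1$. By Lemma 2(b) and (3), its functional is at most $F(t,\mu)$. Merging the sets that share a label costs at most $k\ln(N+1)/n\le C(1+t)/k$, by (6). This proves Theorem 3. $\square$

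### E. Removing the Partition

For a log-concave measure, the functional is smooth in $\zeta$, uniformly in $n$. This will force one piece of the partition to have nearly the same minimum as the whole measure.

**Lemma 4.** *Let $\mu$ be $\kappa$-log-concave, and put $b(q)=\kappa+t-t\int_q^1\zeta$. Then $0\preceq\nabla^2U(q,y)\preceq I/b(q)$ whenever $b(q)>0$.*

*Proof.* At $q=1$, the Hessian is the covariance of a $(\kappa+t)$-log-concave law, and (BL) applies. Assume the bound at $q_j$. Take $q\in[q_{j-1},q_j)$, and put $a=t(q_j-q)$ and $b_j=b(q_j)$, so that $b(q)=b_j-a\zeta_j$. Consider the law of $y'$ proportional to
$$\exp\big(-\|y'-y\|^2/(2a)+\zeta_jX_j(y')\big)\,dy'.\tag{17}$$
It is $\beta$-log-concave with $\beta=1/a-\zeta_j/b_j=b(q)/(ab_j)$. Averaging over it and using (BL),
$$\nabla^2U=\mathbb E\nabla^2X_j+\zeta_j\operatorname{Cov}(\nabla X_j)\preceq\Big(\frac1{b_j}+\frac{a\zeta_j}{b_j\,b(q)}\Big)I=\frac I{b(q)}.\qquad\square$$

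**Lemma 5.** *Let $\mu$ be log-concave. Take $q_j=j/k$ and $\zeta_j\in[\frac1{2k},1-\frac1{2k}]$ for $1\le j\le k$. The second derivative of $\mathcal P(\mu,\cdot)$ at $\zeta$, in any direction $d$ with $\max_j|d_j|\le1$, is at most $54tk^3$.*

*Proof.* Primes denote derivatives in the direction $d$. Let $a=t/k$, and use Lemma 4 with $\kappa=0$. All $b_j$ are at least $a/2$. So the law (17) at $q=q_{j-1}$ satisfies (BL) with $\beta^{-1}=ab_j/b_{j-1}\le3a$. Expectations below refer to this law.

Put $S_j=d_jX_j+\zeta_jX_j'$. Let $\ell_j$ be the Lipschitz constant of $X_j'$ in $y$, so that $\ell_k=0$. Differentiating $\nabla X_{j-1}=\mathbb E\nabla X_j$ gives
$$\nabla X_{j-1}'=\mathbb E\nabla X_j'+\operatorname{Cov}(\nabla X_j,S_j).$$
By the Cauchy–Schwarz inequality and (BL),
$$\ell_{j-1}\le\ell_j+\frac a{b_{j-1}}\big(\sqrt n+\zeta_j\ell_j\big),\qquad\text{that is,}\qquad b_{j-1}\ell_{j-1}\le b_j\ell_j+a\sqrt n .$$
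Hence $\ell_j\le t\sqrt n/b_j\le2k\sqrt n$. So $S_j$ is $3k\sqrt n$-Lipschitz, and $\operatorname{Var}S_j\le27ak^2n$.

Differentiating (2) twice gives
$$X_{j-1}''=\mathbb EX_j''+\frac{\operatorname{Var}S_j}{\zeta_j}-\frac{2d_j^2}{\zeta_j^2}\big(\mathbb EX_j-X_{j-1}\big).$$
The quantity $\zeta_j(\mathbb EX_j-X_{j-1})$ is the relative entropy of (17) with respect to $\mathcal N(y,aI)$, so the last term is nonpositive. Summing over $j$ gives $X_0''\le k\cdot2k\cdot27ak^2n=54tk^3n$. The term $Q$ is affine in $\zeta$. $\square$

From now on we assume $n\ge256$, since smaller $n$ are covered by enlarging the constants. We take $k=\lfloor n^{1/8}\rfloor$.

**Lemma 6.** *If $\mu$ is log-concave on $\mathbb B$, then*
$$0\le\min_{\zeta\in\mathcal M}\mathcal P(\mu,\zeta)-F(t,\mu)\le C(1+t)\,n^{-1/8}.$$

*Proof.* The first inequality is (14). Let $\mathcal D\subset\mathcal M$ be the convex set of step functions on the grid $j/k$ with $1/k\le\zeta_1\le\dots\le\zeta_k\le1-1/k$. Let $\zeta^*$ minimize $\mathcal P(\mu,\cdot)$ on $\mathcal D$, with value $\mathcal P^*$.

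Take the partition constructed for Theorem 3. By (6), the restriction $\nu$ of $\mu$ to one of its pieces satisfies
$$\mathcal P(\nu,\zeta^*)\ge\mathcal P^*-2k^2/n .$$
Let $\zeta\in\mathcal D$ be the label of that piece, capped at $1-1/k$. Then $\mathcal P(\nu,\zeta)\le F(t,\mu)+C(1+t)/k$.

Put $\delta=k^{-4}$ and $\zeta^-=\zeta^*-\delta(\zeta-\zeta^*)$. The derivative of $\mathcal P(\mu,\cdot)$ at $\zeta^*$ in the direction $\zeta-\zeta^*$ is nonnegative. Lemma 5 applies on the segment from $\zeta^*$ to $\zeta^-$, so
$$\mathcal P(\nu,\zeta^-)\le\mathcal P(\mu,\zeta^-)\le\mathcal P^*+27tk^3\delta^2 .$$
Since $\zeta^*=(\delta\zeta+\zeta^-)/(1+\delta)$, convexity of $\mathcal P(\nu,\cdot)$ gives
$$\mathcal P(\nu,\zeta)\ge\frac{(1+\delta)\mathcal P(\nu,\zeta^*)-\mathcal P(\nu,\zeta^-)}\delta\ge\mathcal P^*-\frac{4k^6}n-\frac{27t}k .$$
Hence $\mathcal P^*\le F(t,\mu)+C(1+t)/k$. $\square$

### F. Proof of Theorem 1

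*Part (a).* For every real $h$ we have $J(s\cdot x)^2/(2n)\ge h\,s\cdot x-nh^2/(2J)$. Thus
$$\bar F(t,J)\ge F(t,P_h)-\frac{h^2}{2J}.\tag{$*$}$$
Conversely, with $m$ running over the multiples of $1/n$ in $[-1,1]$,
$$e^{J(s\cdot x)^2/(2n)}\le e^{J/(2n)}\sum_me^{Jm\,s\cdot x-nJm^2/2}\qquad(x\in\mathbb B).$$
By (7) and the bound (6) for $G$,
$$\bar F(t,J)\le\max_{|m|\le1}\Big[F(t,P_{Jm})-\frac{Jm^2}2\Big]+\frac t{4k}+\frac{k\ln(2n+1)}n+\frac J{2n^2}.$$
Every $P_h$ is log-concave, so Lemma 6 proves (a).

*Part (b).* Fix a compact rectangle of points $(t,J)\in(0,\infty)^2$ that contains the image of $K$. Let $(m,\zeta)$ be optimal at a point of the rectangle, and write $Q=Q(\zeta)$. Let $\delta>0$ be small, let $\epsilon=\pm\delta$, and put $\omega=\delta^2+n^{-1/8}$.

Set $\psi(\epsilon)=F(t+\epsilon,P_{Jm})$. By (14) and Lemma 6, $\psi(\epsilon)\le\psi(0)-\epsilon Q/4+C_K\omega$ for both signs. The bound on $\partial_t^2F$ in Lemma 1 turns this into
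$$\psi(\epsilon)\ge2\psi(0)-\psi(-\epsilon)-C_K\delta^2\ge\psi(0)-\epsilon Q/4-C_K\omega .$$
Part (a) and Lemma 6 also give $\psi(0)-Jm^2/2\ge\bar F(t,J)-C_K\omega$. We apply $(*)$ at the shifted parameters, keeping $h=Jm$, and obtain
$$\bar F(t+\epsilon,J)\ge\bar F(t,J)-\frac{\epsilon Q}4-C_K\omega,\qquad \bar F(t,J+\epsilon)\ge\bar F(t,J)+\frac{\epsilon m^2}2-C_K\omega .$$

By Lemma 1, the same inequalities hold with $\mathsf Q_n,\mathsf M_n$ in place of $Q,m^2$. Adding the two versions with opposite signs of $\epsilon$ gives
$$2|\mathsf M_n-m^2|+|\mathsf Q_n-Q|\le\frac{4D_\delta(t,J)+C_K\omega}\delta,\tag{18}$$
where
$$D_\delta=\bar F(t+\delta,J)+\bar F(t-\delta,J)+\bar F(t,J+\delta)+\bar F(t,J-\delta)-4\bar F(t,J).$$

Let $\mathcal E_n$ be the right side of (18) with $\delta=n^{-1/16}$. If this $\delta$ is too large for the rectangle, then $n$ is bounded in terms of $K$ and we take $\mathcal E_n=3$. The function $\bar F$ is $1$-Lipschitz, and second differences telescope under integration. So the integral of $D_\delta$ over the rectangle is at most $C_K\delta^2$. The change of variables to $(\lambda,\lambda')$ has bounded Jacobian on $K$, and (b) follows. $\square$

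For Remark 2, let $n\to\infty$ and then $\delta\to0$ in (18).

### G. Proof of Theorem 2

The measure $\mu=P_{Jm}$ is $\kappa$-log-concave. By (4) and Lemma 4,
$$\Gamma_\zeta'(q)\le t/b(q)^2\qquad\text{whenever }b(q)>0.\tag{19}$$

The function $\Gamma_\zeta(q)$ is jointly continuous in $q$ and in the positions of the atoms of $\zeta$. Apply (5), and also (5) with $\zeta$ and $\tilde\zeta$ exchanged. This shows that the derivative of $\mathcal P$ in the position $q$ of an atom of mass $\gamma$ is $\frac{t\gamma}2(q-\Gamma_\zeta(q))$. Hence, at a minimizer over $\mathcal M$ or over Dirac masses,
$$\Gamma_\zeta(q)=q\quad\text{at every atom }q.\tag{20}$$
This includes atoms at $0$ and $1$, because $0\le\Gamma_\zeta\le1$.

*Part (a).* Suppose that $\zeta$ has at least two atoms. Let $q_-<q_+$ be the two largest, and let $\bar q>0$ be the mean of $\zeta$. The function $b$ is affine on $[q_-,q_+]$, with
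$$b(q_-)\ge b(0)=\kappa+t\bar q,\qquad b(q_+)=\kappa+tq_+ .$$
By (19) and (20),
$$q_+-q_-\le\int_{q_-}^{q_+}\frac{t\,dq}{b(q)^2}=\frac{t\,(q_+-q_-)}{b(q_-)\,b(q_+)} .$$
Since $Q(\zeta)\le\bar q\,q_+$, the Cauchy–Schwarz inequality gives
$$t\ge(\kappa+t\bar q)(\kappa+tq_+)\ge\big(\kappa+t\sqrt{Q(\zeta)}\big)^2 .$$
Therefore $\sqrt{Q(\zeta)}\le q_c$.

*Part (b).* For $\zeta=\delta_q$ with $q\ge q_c$, we have $b\ge\kappa+tq\ge\sqrt t$ on $[0,1]$. So $\Gamma_\zeta'\le1$ by (19). Together with (20), this gives $\Gamma_\zeta(p)\ge p$ for $p<q$, where $\zeta=0$, and $\Gamma_\zeta(p)\le p$ for $p>q$, where $\zeta=1$.

The integrand in (5) is therefore nonnegative for every $\tilde\zeta$, and $\delta_q$ minimizes $\Phi(m,\cdot)$. For any other $m'$,
$$\min_{\tilde\zeta}\Phi(m',\tilde\zeta)\le\min_p\Phi_{\rm RS}(m',p)\le\Phi_{\rm RS}(m,q)=\min_{\tilde\zeta}\Phi(m,\tilde\zeta).$$
So $(m,\delta_q)$ is optimal. $\square$

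## V. Conclusion

For priors and signals of bounded norm, the mismatched problem can be analyzed without rotation invariance or independence. With a log-concave prior, the free energy is given by an ordinary Parisi formula, and its optimizers give the MSE on average over the SNRs. The Gaussian solution of [1] also has a wider meaning: its glassy overlap bounds the region in which the optimizer can break replica symmetry, for every prior with at least the same curvature. For an arbitrary prior, Guerra's bound and a union bound over boundedly many pieces determine the free energy to any fixed accuracy.

Our formulas are finite-$n$ approximations. They involve $n$-dimensional integrals against the prior, whose limits have to be computed case by case. We have not optimized the exponents $1/8$ and $1/16$, and we have not shown that symmetry breaking occurs arbitrarily close to the threshold $q_c$. Non-symmetric matrices and higher ranks with dependent priors are not treated here.
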